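# Convergence and failure of limited-memory variationally-derived variable metric methods

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The limited-memory methods of Vlček and Lukšan combine an invariant low-rank update with Broyden parameter $\eta$, a scaling factor with damping parameter $\omega$, and a correction formula that reuses the previous step. For all $\eta,\omega>0$, including the recommended values, every memory $m\ge2$ and every dimension $N\ge4$, we construct a strongly convex function with Lipschitz gradient on which the iterates converge to a nonstationary point. Each stepsize is unit or exact and satisfies the strong Wolfe conditions. On the same class of functions, Wolfe steps give R-linear convergence if the correction formula is omitted, if all line searches are exact, or if $\eta\omega=0$. For $\eta<1$ they also do so if the function is twice continuously differentiable.

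**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, global convergence, counterexample

## 1 Introduction

This paper determines when the limited-memory variable metric (VM) methods tested in [9] converge on strongly convex functions. To minimize $f:\mathcal R^N\to\mathcal R$, these methods take steps $s_k=x_{k+1}-x_k=-t_kH_kg_k$, where $g_k=\nabla f(x_k)$, $H_k$ is positive definite and $H_0=I$. With $f_k=f(x_k)$ and $\pi_k=-g_k^Ts_k$, the stepsizes $t_k>0$ satisfy the Wolfe conditions

$$f_{k+1}-f_k\le-\varepsilon_1\pi_k,\qquad g_{k+1}^Ts_k\ge-\varepsilon_2\pi_k, \tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We put $y_k=g_{k+1}-g_k$ and denote by $\mathcal F$ the class of functions that are $\mu$-strongly convex and have $L$-Lipschitz gradient for some $\mu,L>0$. Vector norms are Euclidean, matrix norms are spectral, and $\preceq$ is the semidefinite order.

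Section 2 recalls the methods and their parameters $\eta$, $\omega$, $m$. In Section 3 we show that the variant with the correction formula, which performs best in [9], can fail on $\mathcal F$ whenever $\eta,\omega>0$, $m\ge2$ and $N\ge4$. In Section 4 we prove that such a failure requires the correction formula, inexact line searches and $\eta\omega>0$ simultaneously.

## 2 The family of limited-memory methods

On uniformly convex $C^2$ functions, conditions (1.1) ensure convergence of the BFGS method, of the restricted Broyden class except DFP, and of the limited-memory BFGS method, see [8], [3], [6]. These arguments rest on bounds for $|s_k|^2/s_k^Ty_k$ and $|y_k|^2/s_k^Ty_k$, which hold throughout $\mathcal F$. The DFP method can fail on such functions, as was recently shown in [5]. That result is the closest to ours. In the family studied here the roles are reversed: the DFP member $\eta=0$ always converges on $\mathcal F$, while the BFGS member $\eta=1$ need not.

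Failures of BFGS are known for nonconvex functions, see [4], [7], and for nonsmooth convex functions, see [11] and, for the memoryless method, [1]. From [4] and [7] we borrow the idea of prescribing self-similar steps and gradients first and finding the function afterwards. For the family of [9], see also [10], the only convergence result known to us is quadratic termination with exact line searches.

We often omit index $k$ and write $+$, $-$ for indices $k+1$, $k-1$. Let $\bar H_k=U_kU_k^T$ be the stored low-rank matrix, $\bar H_0=0$, and let

$$b=s^Ty,\quad \bar a=y^T\bar Hy,\quad V=I-\frac{sy^T}{b},\quad \mathcal B(A)=\frac{ss^T}{b}+VAV^T .$$

Thus $\mathcal B$ is the BFGS update. We follow Section 4 of [9], where the scaling and nonquadratic correction parameters equal one. Fix $m\ge2$ and $\eta=\lambda^2\ge0$ (denoted $\eta_p$ there). For $k<m$ we have $\bar H_+=\mathcal B(\bar H)$. For $k\ge m$, matrix $U$ has $m$ columns and

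$$U_+=\frac{sz^T}{b}+(I-py^T)\,U\Big(I-\frac{zz^T}{b}\Big),\qquad p=\frac\lambda b s+\frac{1-\lambda}{\bar a}\bar Hy, \tag{2.1}$$

where $z^Tz=b$ and $z$ is a multiple of $\bar a\,U^Tg-(g^T\bar Hy)\,U^Ty$.

We call the iteration *regular* if $U^Tg$ and $U^Ty$ are linearly independent, so that $z$ is defined up to sign. Otherwise we allow any $z\perp U^Ty$ with $z^Tz=b$. If $\bar a=0$, we take $p=s/b$ and read matrix terms with denominator $\bar a$ as zero (the experiments in [9] skip the update in this case). These conventions matter only in Section 4, since our example has regular iterations.

The singularity of $\bar H_+$ is removed by a matrix $P$, denoted $\zeta V_qV_q^T$ in [9]. By (2.21) and Lemma 2.5 there,

$$P=\zeta\Big(I-\frac{yy^T}{|y|^2}+\frac{1+\eta_q\kappa}{1+\kappa}\,\frac{|y|^2}{b^2}\,\check s\check s^T\Big),\qquad \zeta=\frac{b}{|y|^2+\omega\bar a}, \tag{2.2}$$

where $\omega\ge0$, $\check s=s-(b/|y|^2)y$ and $\kappa=\zeta|y|^2/b\in(0,1]$. Parameter $\eta_q$ may depend on the past steps and gradients, provided that $0\le\eta_q\le\bar\eta_q$ for a constant $\bar\eta_q\ge1$. This includes rule (2.26) of [9]. Since $\eta_q=1$ gives $P=\zeta VV^T$, we have

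$$\tfrac12\zeta VV^T\preceq P\preceq\bar\eta_q\zeta VV^T. \tag{2.3}$$

The *simple variant* uses $H_+=\bar H_++P$. The *corrected variant* does the same for $k=0$, and for $k>0$ it uses the correction formula (3.2) of [9],

$$H_+=\mathcal B\big(\mathcal B_-(\bar H_++P)\big). \tag{2.4}$$

In both variants $H_+$ is positive definite and $H_+y=\bar H_+y=s$. Hence

$$y^Ts_+=-t_+\,g_+^Ts. \tag{2.5}$$

The best results in [9] are reported for the corrected variant with $m=10$, $\omega=4$ and, e.g., $\eta=0.7$.

**Lemma 2.1.** *Let $k\ge m$. Then*

$$\frac{ss^T}{b}+\eta\,\frac{V\bar Hyy^T\bar HV^T}{\bar a}\ \preceq\ \bar H_+\ \preceq\ \mathcal B\Big(\bar H-(1-\eta)\frac{\bar Hyy^T\bar H}{\bar a}\Big). \tag{2.6}$$

*The first relation is an equality if the iteration is regular and $\bar H$ has rank two.*

**Proof.** The case $\bar a=0$ is immediate. Otherwise write $I-zz^T/b=U^Tyy^TU/\bar a+Q$, where $Q$ is the orthogonal projector onto $\{U^Ty,z\}^\perp$. We have $(I-py^T)\bar Hy=\lambda V\bar Hy$ and $y^TUQ=0$. Thus, by (2.1), $\bar H_+$ equals the left side of (2.6) plus $UQU^T$. The upper bound follows from

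$$UQU^T\preceq \bar H-\bar Hyy^T\bar H/\bar a=V(\bar H-\bar Hyy^T\bar H/\bar a)V^T.$$

In the regular case with rank two, $U^Ty$ and $z$ span the range of $U^T$, so $UQ=0$. □

In particular, with $\bar\eta=\max(1,\eta)$, we have for all $k$

$$\bar H_+\preceq\bar\eta\,\mathcal B(\bar H). \tag{2.7}$$

Suppose that the iteration is regular and $\bar H=s_-s_-^T/b_-+Muu^T$, where $M>0$ and $u^Ty\ne0$. Then Lemma 2.1 gives

$$\bar H_+=\frac{ss^T}{b}+M_+u_+u_+^T,\quad u_+=V\Big(u+\frac{s_-^Ty}{Mb_-u^Ty}\,s_-\Big),\quad M_+=\frac{\eta M}{1+\dfrac{(s_-^Ty)^2}{Mb_-(u^Ty)^2}}. \tag{2.8}$$

Put $v=Vs_-$ and $w=VV_-u_+$. Since $VV_-s=-(y_-^Ts/b_-)v$, formula (2.4) becomes

$$H_+=S+M_+ww^T+VV_-PV_-^TV^T,\qquad S=\frac{ss^T}{b}+\Big(\frac1{b_-}+\frac{(y_-^Ts)^2}{b_-^2\,b}\Big)vv^T. \tag{2.9}$$

None of these matrices changes when $s_-$ and $y_-$ are multiplied by a common nonzero factor.

## 3 Failure of the correction formula

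Throughout this section we consider the corrected variant with $\eta,\omega>0$. Formula (2.9) uses $w$ in place of the stored vector $u_+$. We will keep $w$ almost orthogonal to the gradient, so that $M$ can grow geometrically without producing long direction vectors. Then $\bar a/b$ grows as well, and $\zeta$ decreases so quickly that one component of the gradient is never removed.

### 3.1 Model sequence

We first construct a sequence in $\mathcal R^3$ that corresponds to $M=\infty$ and $P=0$. For small $\nu>0$ let

$$\sigma=\frac{\nu}{1+\nu},\qquad r=\frac54\sqrt\nu,\qquad t^*=\frac5{4\nu},\qquad R=-r\Pi,$$

where $\Pi$ permutes the unit vectors $e_1,e_2,e_3$ cyclically. For all integers $k$ define

$$g_0=e_1,\qquad g_{k+2}=Rg_k,\qquad g_1=\frac2\sigma g_2-g_0,\qquad s_{k+2}=Rs_k .$$

Vectors $s_0,s_1$ are determined by their products with the basis $g_0,g_2,g_4$, given in the even rows of Table 1. The odd rows follow from $g_{k+6}=-r^3g_k$ and $1/\sigma=1+25/(16r^2)$.

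| $i$ | $g_i^Ts_0$ | $g_i^Ts_1$ |
|---|---|---|
| 0 | $-1$ | $-(1+\nu)$ |
| 1 | $0$ | $-(1+\nu)$ |
| 2 | $-\sigma/2$ | $-\nu$ |
| 3 | $(2/\sigma)(r^3+15r/8)+\sigma/2$ | $-5\nu/4$ |
| 4 | $r^3+15r/8$ | $-9\sigma\nu/8$ |
| 5 | $r^3+5r/4$ | $2r^3(1+\nu)/\sigma+9\sigma\nu/8$ |

Table 1. Products of the model gradients and steps.

Raising both indices by two multiplies a product by $r^2$. We obtain $\pi_0=b_0=b_1=1$, $\pi_1=1+\nu$, $g_1^Ts_0=0$, $g_2^Ts_1=\sigma g_1^Ts_1$ and

$$\begin{gathered}y_0^Ts_1=0,\quad y_1^Ts_0=-\frac\sigma2,\quad y_0^Ts_2=\frac58,\quad y_1^Ts_2=\frac54,\\ g_0^Ts_{-1}=-\frac{16}{25},\quad g_1^Ts_{-1}=-\frac45,\quad g_2=-\nu\Big(y_1+\frac{y_0}2\Big).\end{gathered} \tag{3.1}$$

Define $u_0$ by $g_0^Tu_0=g_4^Tu_0=0$ and $g_2^Tu_0=1$. Then $u_0$ is orthogonal to $y_{-2}$ and $y_{-1}$. Further, let

$$u_1=V_0u_0=u_0-\frac2\sigma s_0,\qquad u_2=V_1u_1=u_1+\frac2\nu s_1 .$$

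Table 1 gives $g_0^Tu_2=g_2^Tu_2=0$ and $g_4^Tu_2=-\Lambda$, and therefore

$$u_2=-\frac{\Lambda}{r^2}Ru_0,\qquad \Lambda=\frac2\sigma\Big(r^3+\frac{15r}8\Big)+\frac{9\sigma}4>\frac5r. \tag{3.2}$$

The following lemma shows that the model is compatible with (2.9).

**Lemma 3.1.** *For $i\in\{0,1\}$ take $(s_-,y_-,u,g,s)=(s_{i-1},y_{i-1},u_i,g_i,s_i)$. Regard $S$, $w=VV_-Vu$ and $F=w^Tg_+$ as functions of $g_+$. Then the following hold at $g_+=g_{i+1}$:*

*(a) $y^Tu\ne0$ and matrix $[g,y]^T[s_-,u]$ is nonsingular;*

*(b) $F=0$, and $F$ has a nonzero derivative in some direction orthogonal to $s$;*

*(c) $s_{i+1}=-t_{i+1}(Sg_{i+1}+\theta_iw)$ for some number $\theta_i$, where $t_1=1$ and $t_2=t^*$.*

**Proof.** (a) For $i=0$ we have $g^Tu=0$, $g^Ts_-\ne0$ and $y^Tu=2/\sigma$. For $i=1$ we have $g^Ts_-=0$, $g^Tu=2/\sigma$, $y^Ts_-\neq0$ and $y^Tu=-2/\nu$.

(b) By (3.1), matrices $[y_{-2},y_{-1}]^T[s_{-1},s_0]$ and $[y_0,y_1]^T[s_0,s_1]$ are nonsingular. Their left factors annihilate the nonzero vectors $u_0$ and $u_2$, respectively. Hence $s_-,s,u$ are independent in both cases. Since $w-u\in\mathrm{span}\{s_-,s\}$, also $w\ne0$.

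Let $g_+$ vary with $g_+^Ts$ fixed, so that $b=1$. For $i=0$, relations $g_+^Ts=g^Tu=y_-^Tu=0$ give

$$F=g_+^TV_-Vu=(y^Tu)\Big(1+\frac{y_-^Ts}{b_-}\,g_+^Ts_-\Big)=(y^Tu)\Big(1+\frac54\,g_+^Ts_-\Big).$$

For $i=1$, relations $y_-^Ts=y_-^Tu=0$ give $w=Vu$, and $y^TV=0$ gives

$$F=g^TVu=2/\sigma+(1+\nu)\,y^Tu .$$

Both expressions vanish at $g_{i+1}$. Since neither $s_-$ nor $u$ is parallel to $s$, the required directions exist.

(c) For $i=0$ we have $y_0^TSg_1=s_0^Tg_1=0$ and

$$g_1^TSg_1=(r^2+25/16)(4/5)^2=1+\nu.$$

Thus $s_1+Sg_1$ is orthogonal to $y_0$ and $g_1$, as is $w\ne0$. For $i=1$ we have $S=s_1s_1^T+vv^T$, where $y_0^Tv=1$ and $y_1^Tv=0$. By (3.1), $-t^*Sg_2=(5/4)(s_1+v/2)$. Thus $s_2+t^*Sg_2$ is orthogonal to $y_0$ and $y_1$, as is $w=u_2$. □

To realize steps and gradients by a convex function, we will prescribe $f_{k+1}=f_k-\pi_k/2$. The numbers $D_{ij}=f_j-f_i-g_i^T(x_j-x_i)$ are then

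$$D_{ij}=-\sum_{k=i}^{j-1}\Big(\frac{\pi_k}2+g_i^Ts_k\Big)\quad(i<j),\qquad D_{ij}=\sum_{k=j}^{i-1}\Big(\frac{\pi_k}2+g_i^Ts_k\Big)\quad(i>j). \tag{3.3}$$

**Lemma 3.2.** *For sufficiently small $r$ the model satisfies $D_{ij}\ge\pi_{\min(i,j)}/3$ for all $i\ne j$.*

**Proof.** Put $n_k=r^{2\lfloor k/2\rfloor}$. Each entry in row $i$ of Table 1 is either $O(n_i)$, or positive and $O(r^{-3}n_i)$. All entries are $O(1/r)$.

The table and $g_{i+6}=-r^3g_i$ give $g_i^Ts_k\ge-O(r^2)n_k$ for $i>k$. Hence $D_{ij}\ge\pi_j/2-O(r^2)n_j$ for $i>j$.

Let $i<j$. The term $k=i$ contributes $\pi_i/2$ to $D_{ij}$. For even $i$, the term $k=i+1$ contributes $\pi_{i+1}/2>0$. The remaining numbers $\pi_k$ have sum $O(r^2)n_i$. In each remaining product, shift both indices by an even number so that $k\in\{0,1\}$ and $i=i_0-6l$, where $0\le i_0\le5$ and $l\ge1$. This does not change the ratio

$$g_i^Ts_k/n_i=(-r^3)^l\,g_{i_0}^Ts_k/n_{i_0}.$$

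For $l=1$ the large entries acquire a negative sign, so the ratio is at most $O(r^3)$. For $l\ge2$ it is $O(r^{3l-3})$. Each $l$ occurs a bounded number of times, so $D_{ij}\ge\pi_i/2-O(r^2)n_i$. □

From now on $r$ is fixed so small that Lemma 3.2 holds and $\eta\Lambda\ge2$. Constants in $O(\cdot)$ may depend on $r$ and on the parameters of the method.

### 3.2 Iterations close to the model

We embed the model in $\mathcal R^4$ and mark its vectors by asterisks. The fourth coordinate is $1$ for $g_k^*$ and $0$ for $s_k^*,y_k^*,u_k^*$. All the products above are unchanged.

A *frame* is a pair $(E,\rho)$ with $E$ nonsingular and $\rho>0$. Expressing the data in this frame means replacing

$$s\to E^{-1}s,\qquad g\to E^Tg/\rho,\qquad A\to\rho E^{-1}AE^{-T}\quad(A=H,\bar H,P).$$

The relation $s=-tHg$, formulas (2.8) and (2.9), regularity and the ratio $\bar a/b$ are preserved. Only (2.2) is not. However, (2.3) and $\zeta\le b/(\omega\bar a)$ give, for the quantities expressed in the frame,

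$$\|P\|\le\frac{\bar\eta_q\,b}{\omega\bar a}\,\|V\|^2\rho\|E^{-1}\|^2. \tag{3.4}$$

Successive changes of frame multiply both $E$ and $\rho$. With $T=\mathrm{diag}(R,r^2)$, the frame $(T,r^2)$ turns $s_{k+2}^*,g_{k+2}^*$ into $s_k^*,g_k^*$.

Until Section 3.4 we treat gradients and stepsizes as inputs that we may choose.

**Lemma 3.3.** *Let $k\ge m$ and $i\in\{0,1\}$. Suppose that in a frame $(E,\rho)$*

$$\bar H=s_-s_-^T/b_-+Muu^T,\qquad M>0,\qquad y_-^Tu=0,\qquad e_4^Tg=1,$$

*and that $(s_-/\alpha,\,y_-/\alpha,\,u,\,g,\,s)$ lies within $\delta$ of $(s_{i-1}^*,y_{i-1}^*,u_i^*,g_i^*,s_i^*)$ for some $\alpha>0$. Put $\varepsilon=(1+\rho\|E^{-1}\|^2)/M$. Let $t_+=1$ for $i=0$ and $t_+=t^*$ for $i=1$.*

*If $\delta$ and $\varepsilon$ are sufficiently small, there is $g_+$ with*

$$e_4^Tg_+=1,\qquad g_+^Ts=i\,\sigma\,g^Ts, \tag{3.5}$$

*such that the iteration is regular, (2.8) holds with $M_+=\eta M(1+O(\varepsilon))$, and*

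$$(u_+,g_+,s_+)=(u_{i+1}^*,g_{i+1}^*,s_{i+1}^*)+O(\delta+\varepsilon).$$

**Proof.** We may take $\alpha=1$. Add to (3.5) the equation $w^Tg_+=\theta_i/M_+$, where $w=VV_-u_+$ and $u_+,M_+$ are given by (2.8). By Lemma 3.1(a), these three equations are smooth in $g_+$, in the data and in $1/M$, near the model data with $1/M=0$.

At that point they are solved by $g_{i+1}^*$, and their Jacobian with respect to $g_+$ has rank three by Lemma 3.1(b). The implicit function theorem gives a solution $g_+=g_{i+1}^*+O(\delta+\varepsilon)$.

Regularity follows from Lemma 3.1(a), and the estimates of $u_+$ and $M_+$ follow from (2.8). Since $\bar a\ge M(u^Ty)^2$, (3.4) gives $\|P\|=O(\varepsilon)$. Therefore (2.9) yields

$$s_+=-t_+(Sg_++\theta_iw)+O(\varepsilon),$$

and Lemma 3.1(c) completes the proof. □

### 3.3 Infinite sequence of iterations

We now reach the model from $H_0=I$ and follow it indefinitely. The errors do not accumulate, because after an exact line search a small change of frame removes them completely.

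**Lemma 3.4.** *Let $h$ be sufficiently large. Put $t_0=h$, $t_{m+2j}=t^*$ for $j\ge0$, and $t_k=1$ otherwise. There are vectors $g_k\in\mathcal R^4$ for which the corrected variant has the following properties:*

*(a) all iterations with $k\ge m$ are regular, $|g_{k+1}^Ts_k|\le\sigma\pi_k$ for all $k$, and $g_{k+1}^Ts_k=0$ whenever $t_k\ne1$;*

*(b) $\pi_j\le2\pi_i$ for $j\ge i$, $\ \sum_{k\ge i}(|s_k|+|y_k|)\le C\sqrt{\pi_i}$ with $C$ independent of $i$, and $\lim g_k\ne0$;*

*(c) $D_{ij}\ge\pi_{\min(i,j)}/4$ for $i\neq j$.*

**Proof.** (1) *Starting iterations.* Let $\ell_0,\dots,\ell_{m-1}$ be alternately $e_1$ and $e_2$, with $\ell_{m-1}=e_1$. Put $\hat\zeta=h$ for $m=2$ and $\hat\zeta=h/(1+\omega h)$ for $m>2$. For small $\beta>0$, chosen after $h$, set

$$g_k=-\beta^k\ell_k\quad(k<m),\qquad g_m=\beta^m\Big(-\frac{16r}{25}h^{-1/2},\ 0,\ -\frac{8r}{25}\hat\zeta^{-1/2},\ \frac1h\Big)^T .$$

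Let $\beta\to0$ with $h$ fixed. By induction on $k<m$, formulas (2.2) and (2.4) give

$$\beta^{-k}y_k\to\ell_k,\quad \beta^{-k}s_k\to h\ell_k,\quad P_k\to\bar\zeta_k(I-\ell_k\ell_k^T),\quad H_{k+1}\to\mathrm{diag}(h,h,\bar\zeta_k,\bar\zeta_k).$$

Here $\bar\zeta_0=\bar\zeta_1=h$ and $\bar\zeta_k=h/(1+\omega h)$ for $k\ge2$, because $\bar H_1=h\ell_0\ell_0^T$ and $\bar H_k\to\mathrm{diag}(h,h,0,0)$ for $2\le k\le m$. Moreover, $g_1^Ts_0=0$. Thus (a) holds for $k<m$ and small $\beta$.

The steps $s_0,\dots,s_{m-1}$ lie in $\mathrm{span}\{e_1,e_2\}$, and so does the range of $\bar H_m$. Hence

$$\bar H_m=s_{m-1}s_{m-1}^T/b_{m-1}+h\,uu^T,\qquad y_{m-1}^Tu=0,\qquad u\to e_2 .$$

In the frame $\big(\beta^m\mathrm{diag}(h^{1/2},1,\hat\zeta^{1/2},h),\ \beta^{2m}\big)$ this representation persists, again with $u\to e_2$. With $\alpha=h^{1/2}/\beta$ we have in this frame $s_{m-1}/\alpha\to e_1$, $y_{m-1}/\alpha\to e_1$ and

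$$g_m=\Big(-\frac{16r}{25},0,-\frac{8r}{25},1\Big)^T,\qquad s_m\to\Big(\frac5{4r},0,\frac5{8r},-\frac{t^*\hat\zeta}{h^2}\Big)^T .$$

Apply a further frame with $\rho=1$, whose matrix maps the basis $rs_{-1}^*,u_0^*,s_0^*,e_4$ to

$$e_1,\quad e_2,\quad \big(5/(4r),\,0,\,5/(8r),\,0\big)^T,\quad e_4.$$

The products of $e_1$ and of $g_m$ with these four images are $(1,0,5/(4r),0)$ and $(-16r/25,0,-1,1)$. By (3.1), these are the products of $ry_{-1}^*$ and of $g_0^*$ with the basis.

Call the resulting frame $\Phi_0$. In $\Phi_0$, for small $\beta$, iteration $m$ satisfies the hypotheses of Lemma 3.3 with $i=0$, $M=h$ and $\delta=O(1/h)$. Also $\rho\|E^{-1}\|^2=O(1)$, since $\hat\zeta\ge1/(1+\omega)$. These constants do not depend on $h$ or $\beta$.

(2) *Induction.* We claim that iteration $k=m+2j$ satisfies the hypotheses of Lemma 3.3 with $i=0$ in a frame $\Phi_j$, with

$$\delta=O(2^{-j}/h),\qquad M\ge h(2/r^2)^j,$$

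and that $\Phi_j$ is obtained from $\Phi_0$ by

$$E_j=\prod_{l<j}\big[(I+O(2^{-l}/h))\,T\big],\qquad \rho_j=\prod_{l<j}\big[(1+O(2^{-l}/h))\,r^2\big]. \tag{3.6}$$

Each matrix factor here maps $e_4$ to $e_4$ times the corresponding scalar factor.

Assume the claim for $j$. For large $h$, (3.6) gives $\rho_j\|E_j^{-1}\|^2\le2r^{-2j}$. Hence $\varepsilon=O(2^{-j}/h)$, with a constant independent of those in the claim. Apply Lemma 3.3 with $i=0$. By (3.5), (2.5) and (2.8), the relations

$$g_+^Ts=0,\qquad y^Ts_+=y^Tu_+=y^Te_4=0,\qquad g_+^Te_4=1 \tag{3.7}$$

hold exactly. Put $\rho'=\pi_+/(1+\nu)$ and $\alpha=(b/\rho')^{1/2}$, and define $E'$ by

$$E's_0^*=s/\alpha,\qquad E's_1^*=s_+,\qquad E'u_1^*=\frac{2\rho'}{\sigma\,g_+^Tu_+}\,u_+,\qquad E'e_4=\rho'e_4 .$$

Then $E'=I+O(\delta+\varepsilon)$ and $\rho'=1+O(\delta+\varepsilon)$. In the frame $(E',\rho')$, vectors $s,s_+$ become $\alpha s_0^*,s_1^*$, and $u_+$ becomes a multiple of $u_1^*$. Comparing products with the basis $s_0^*,s_1^*,u_1^*,e_4$ and using (3.7), we see that $y$ becomes $\alpha y_0^*$ and $g_+$ becomes $g_1^*$.

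Lemma 3.3 therefore applies to iteration $k+1$ with $i=1$ and $\delta=0$. Afterwards apply the frame $(T,r^2)$, which defines $\Phi_{j+1}$, and normalize $u$ by (3.2). The new value of $M$ is

$$\eta^2\Lambda^2r^{-2}M\,\big(1+O(2^{-j}/h)\big)\ge2r^{-2}M .$$

The new error is $O(\varepsilon)$, with a constant independent of the previous error. Thus the claim holds for all $j$ with uniform constants, and (a) follows.

(3) *Estimates.* Since $\|T\|=r$, (3.6) gives $E_j=T^j+O(r^j/h)$. The factors of $E_j$ are block lower triangular, so the inverse of its leading $3\times3$ block is $R^{-j}+O(r^{-j}/h)$. For $k\ge m$, the fourth coordinate of $g_k$ is $1$ in every $\Phi_j$, and that of $y_k$ is $0$. Only the leading block therefore acts on $y_k$. In $\Phi_0$ we obtain, for $k\ge0$,

$$s_{m+k}=s_k^*+O(r^{k/2}/h),\quad y_{m+k}=y_k^*+O(r^{k/2}/h),\quad \pi_{m+k}=\pi_k^*\big(1+O(1/h)\big). \tag{3.8}$$

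Together with part (1), this proves (b).

Substituting $g_i^Ts_k=-\pi_k+(g_i-g_k)^Ts_k$ in (3.3) expresses $D_{ij}$ through numbers $\pi_k$ and products $y_{k'}^Ts_k$ with $k,k'\ge l=\min(i,j)$. If $l\ge m$, then by (3.8) it differs from its model value by $O(\pi_l/h)$. Hence (c) follows from Lemma 3.2 for large $h$.

If $l<m$, fix $h$ and use the original coordinates. For $n\le m$, both $\sum_{k\ge n}|s_k|$ and $\sup_{k\ge n}|g_k|$ are $O(\beta^n)$, with constants now depending on $h$. Thus (3.3) gives $D_{ij}=\pi_l/2+O(\beta^{2l+1})$, while $\beta^{-2l}\pi_l\to h$. This proves (c) for small $\beta$. □

### 3.4 Objective function

We use Theorem 1.3 of [2]. Suppose that values $f(x)$ and vectors $g(x)$ are given on an arbitrary subset of $\mathcal R^N$, and that for some $c>0$ and all points $x,x'$ of this subset

$$f(x')-f(x)-g(x)^T(x'-x)\ge c\,|g(x')-g(x)|^2.$$

Then they are the values and gradients of a convex function on $\mathcal R^N$ with Lipschitz gradient.

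**Theorem 3.1.** *Let $N\ge4$, $m\ge2$, $\eta>0$, $\omega>0$ and $\sigma_0>0$. Let $\varepsilon_1,\varepsilon_2$ and a rule for $\eta_q\in[0,\bar\eta_q]$ be given. Consider the corrected variant with the line search that takes $t_k=1$ if this satisfies (1.1), and minimizes exactly otherwise.*

*Then there are $f\in\mathcal F$ and $x_0$ such that $x_k$ converges to a point where $\nabla f\ne0$. All iterations with $k\ge m$ are regular, and all steps satisfy (1.1) together with*

$$f_{k+1}-f_k=\tfrac12\,g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma_0\,|g_k^Ts_k| .$$

**Proof.** It suffices to treat $N=4$. For larger $N$ we add half the sum of squares of the other variables and start them at zero, where they remain.

Choose $r$ small and then $h$ large, so that $\sigma\le\min(\sigma_0,\varepsilon_2)$ and both $1/t^*$ and $1/h$ are less than $\min(1/20,\,1-\varepsilon_2)$. Take the sequence of Lemma 3.4, with $x_0=0$, $f_0=0$ and $f_{k+1}=f_k-\pi_k/2$. Prescribe the points, gradients and values

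$$x_k+\tau s_k,\qquad g_k+\tau y_k,\qquad f_k-\tau\pi_k+\tau^2\pi_k/2 \tag{3.9}$$

for $\tau=0$, and also for $\tau=1/t_k$ if $t_k\ne1$. The latter points correspond to the trial unit steps. For them $b_k=\pi_k$.

Let $(x,g,f)$ and $(x',g',f')$ be two different triples (3.9), belonging to $(i,\tau)$ and $(j,\tau')$. Put $l=\min(i,j)$ and $D=f'-f-g^T(x'-x)$. If $i=j$, then $D=\pi_i/(2t_i^2)$. If $i\ne j$, expansion gives

$$\begin{aligned}D={}&(1-\tau)(1-\tau')D_{ij}+\tau(1-\tau')D_{i+1,j}+(1-\tau)\tau'D_{i,j+1}+\tau\tau'D_{i+1,j+1}\\&-\tau(1-\tau)\pi_i/2-\tau'(1-\tau')\pi_j/2 .\end{aligned}$$

By Lemma 3.4(b),(c), this is at least $\big((19/20)^2/4-1/10\big)\pi_l\ge\pi_l/10$. In both cases Lemma 3.4(b) gives a common $\mu\in(0,1)$ with

$$D\ge\mu\big(|x'-x|^2+|g'-g|^2\big).$$

The points are distinct, since $D>0$ in both orders.

Subtracting the function $\mu|x|^2/2$ from the data replaces $D$ by

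$$D-\frac\mu2|x'-x|^2\ge\frac\mu4\,\big|(g'-\mu x')-(g-\mu x)\big|^2 .$$

We apply the extension theorem and add $\mu|x|^2/2$ back. This gives $f\in\mathcal F$ with the data (3.9).

All prescribed steps satisfy (1.1), so the unit ones are accepted. If $t_k\ne1$, the directional derivative at the unit step is $1-1/t_k>\varepsilon_2$ times its negative initial value, so this step is rejected. The exact search then returns $t_k$, because $g_{k+1}^Ts_k=0$ and $f$ is strictly convex. The method thus generates the constructed sequence, and Lemma 3.4(b) gives the assertion. □

Additional smoothness does not restore a uniform bound on the number of iterations.

**Corollary 3.1.** *For the method of Theorem 3.1 there are $\mu,L,c>0$ with the following property. For every $n$ there is $f\in C^\infty$ with $\mu I\preceq\nabla^2f\preceq LI$ such that, starting from $x_0=0$, we have $|g_0|=1$ and $|g_k|\ge c$ for all $k\le n$.*

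**Proof.** Mollification of the function of Theorem 3.1 preserves its convexity and Lipschitz constants and approximates its values and gradients. Restore the finitely many data (3.9) with $k\le n$ by adding affine functions multiplied by fixed smooth cutoffs with disjoint supports. These additions tend to zero in $C^2$ as the mollification radius tends to zero. For a small radius, the two constants therefore worsen by at most a factor of two, and the first $n$ iterations are unchanged. □

## 4 Global convergence property

In this section $f\in\mathcal F$, dimension $N$ is arbitrary, the stepsizes satisfy (1.1), and $g_k\ne0$ for all $k$. Exact steps satisfy (1.1) for sufficiently small $\varepsilon_1$. Letters $c,C$ denote positive constants independent of $k$.

We have $\mu|s|^2\le b$, $|y|^2\le Lb$, $b\ge(1-\varepsilon_2)\pi$ and $\pi\ge\mu|s|^2/2$. Thus the ratios of $|s|^2$, $|y|^2$, $b$, $\pi$ are bounded, and so are $V$, $\zeta$ and $P$. Further,

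$$\mathcal B(I)^{-1}=I-ss^T/|s|^2+yy^T/b\preceq(1+L)I.$$

Since $\bar H_++P\succeq\mathcal B(\zeta I/2)$ by (2.3), both variants satisfy

$$H_{k+1}\succeq c\,\zeta_kI,\qquad 1/\zeta_k\le L+\omega a_k,\qquad\text{where } a_k=\bar a_k/b_k . \tag{4.1}$$

Matrix $\bar H_k$ is singular in general and need not stay bounded. We therefore apply the determinant argument of [8] to auxiliary matrices

$$A_0=I,\qquad A_{k+1}=I+\bar\eta\,\mathcal B_k(A_k).$$

By (2.7), $A_k\succeq I+\bar H_k$. Put $\|x\|_k=(x^TA_k^{-1}x)^{1/2}\le|x|$ and $K_k=|s_k|/\|s_k\|_k\ge1$.

**Lemma 4.1.** *(a) We have $\prod_{k<n}K_k\le C^n$.*

*(b) For the simple variant, and for the corrected variant with exact line searches, $\bar H_k\preceq CH_k$ and $t_k\ge c/K_k^2$.*

*(c) For both variants, $t_k+t_{k+1}\ge c/(K_kK_{k+1})^2$ for $k\ge1$.*

**Proof.** (a) Since $\mathcal B(A)\succeq\mathcal B(I)\succeq cI$, we have $A_+\preceq C\mathcal B(A)$. The identity $\det\mathcal B(A)=\det A\cdot s^TA^{-1}s/b$ gives $\det A_{k+1}\le C\det A_k/K_k^2$. The assertion follows from $\det A_n\ge1$.

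(b) We show that $c\bar H_k\preceq H_k\preceq CA_k$. Then $t_k\pi_k=s_k^TH_k^{-1}s_k\ge c\|s_k\|_k^2$ gives the bound for $t_k$. The matrix inequalities are clear whenever (2.4) is not used.

With exact searches, (2.5) gives $y_-^Ts=0$. Hence $y_-^T\bar H_+y_-\le\bar\eta b_-$ by (2.7). For any $x$ write

$$x'=V_-^TV^Tx=x-\alpha y-\alpha'y_-,\qquad \alpha=s^Tx/b,\qquad \alpha'=s_-^TV^Tx/b_-.$$

Then

$$x^TH_+x=\alpha^2b+\alpha'^2b_-+|U_+^Tx'|^2+x'^TPx',\qquad |U_+^T(x-x')|^2\le2\bar\eta\,(\alpha^2b+\alpha'^2b_-).$$

These relations give $|U_+^Tx|^2\le Cx^TH_+x$ and $x^TH_+x\le C(|x|^2+|U_+^Tx|^2)$, as required.

(c) By (b), only the corrected variant remains. From (2.4) and (2.7) we have $H_+\preceq C(I+ZUU^TZ^T)$, where $Z=VV_-V$. Hence there are vectors $e$ and $q$ with

$$s_+=e+Zu,\qquad u=Uq,\qquad |e|^2+|q|^2\le Cs_+^TH_+^{-1}s_+\le Ct_+|s_+|^2 .$$

Write $Vu=u-\gamma s$. Then

$$Zu=Vu-Vs_-\,(y_-^Tu-\gamma\,y_-^Ts)/b_- .$$

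The Schwarz inequality and $\bar Hy_-=Hy_-=s_-$ give $|y_-^Tu|\le|q|\sqrt{b_-}$ and $(y_-^Ts)^2\le b_-t\pi$. With $\tau=(t+t_+)^{1/2}$ and $W=|s_+|+|\gamma s|>0$, we obtain

$$|s_+-Vu|\le C\tau W,\qquad \|Vu\|_{k+1}\le\|u\|_k\le|q|\le C\tau W.$$

The second chain uses $A_+\succeq VAV^T$ and $A\succeq UU^T$. Consequently

$$|s_+|/K_{k+1}=\|s_+\|_{k+1}\le C\tau W,\qquad |\gamma s|/K_k=\|u-Vu\|_k\le|s_+|+C\tau W .$$

Together these give $W\le CK_kK_{k+1}\tau W$, which proves (c). □

**Theorem 4.1.** *Let $f\in\mathcal F$, $m\ge2$, $\eta,\omega\ge0$, and let the stepsizes satisfy (1.1). The iterates of the methods of Section 2 converge R-linearly to the minimizer if at least one of the following holds:*

*(a) the simple variant is used;*

*(b) all line searches are exact;*

*(c) $\omega=0$;*

*(d) $\eta=0$;*

*(e) $\eta<1$ and $f\in C^2$.*

**Proof.** Put $\Delta_k=f_k-\min f$ and $X_k=\Delta_k/\pi_k\ge\varepsilon_1$. By (1.1), $\Delta_{k+1}\le(1-\varepsilon_1/X_k)\Delta_k$. It therefore suffices to prove

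$$\sum_{k<n}1/X_k\ge cn\quad\text{for all large } n. \tag{4.2}$$

From (4.1) and $|g_{k+1}|^2\ge2\mu\Delta_{k+1}$ we get

$$X_{k+1}\le C(1+\omega a_k)/t_{k+1}. \tag{4.3}$$

Call a nonnegative sequence *tight* if the upper density of the indices at which it exceeds $\Theta$ tends to zero as $\Theta\to\infty$. Shifts, sums and products of tight sequences are tight, and $K_k$ is tight by Lemma 4.1(a). By (4.3) and Lemma 4.1(c),

$$\min(X_k,X_{k+1})\le C(1+\omega a_{k-1}+\omega a_k)(K_kK_{k+1})^2 .$$

Thus (4.2) holds whenever $\omega a_k$ is tight. This settles case (c).

In case (d), (2.6) gives for $k\ge m$

$$\mathrm{Tr}\,\bar H_+\le\mathrm{Tr}\,\bar H+|s|^2/b-|\bar Hy|^2/\bar a\le\mathrm{Tr}\,\bar H+1/\mu-a_k/L .$$

Hence $\sum_{k<n}a_k\le Cn$, so $a_k$ is tight.

In case (e), let $G_k$ be the mean Hessian on the segment $[x_k,x_{k+1}]$, so that $y=Gs$. Since $\sum\pi_k<\infty$, we have $s_k\to0$. Uniform continuity of the Hessian on the initial level set gives $G_{k+1}\preceq(1+o(1))G_k$. Fix $\Theta>0$ and put

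$$\varphi_k=\log\det(I+G_k\bar H_k/\Theta)\ge0.$$

In the frame $(G_k^{-1/2},1)$ we have $y=s$, and $V$ is an orthogonal projector. For $k\ge m$, (2.6) therefore gives in this frame

$$\frac{\det(I+\bar H_+/\Theta)}{\det(I+\bar H/\Theta)}\le\Big(1+\frac1\Theta\Big)\Big(1-(1-\eta)\frac{y^T\bar H(\Theta I+\bar H)^{-1}\bar Hy}{\bar a}\Big).$$

By the Schwarz inequality, the last fraction is at least $\bar a/(\Theta b+\bar a)$. Thus

$$\varphi_{k+1}-\varphi_k\le\frac1\Theta-(1-\eta)\frac{a_k}{\Theta+a_k}+o(1).$$

Summation shows that the indices with $a_k>\Theta$ have upper density at most $2/((1-\eta)\Theta)$. So $a_k$ is again tight.

In cases (a) and (b) we may now assume $\eta>0$. Let $k\ge m$. Since $V^Tg_+=g+(\pi/b)y$, the lower bound in (2.6) gives

$$(g_+^T\bar H_+g_+)^{1/2}\ge\sqrt\eta\,\Big(\frac\pi b\sqrt{\bar a}-(g^T\bar Hg)^{1/2}\Big).$$

By Lemma 4.1(b), $g_k^T\bar H_kg_k\le C\pi_k/t_k\le CK_k^2\pi_k$. Also $\pi_{k+1}/\pi_k\le X_k/X_{k+1}$. Hence

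$$a_k\le C\big(K_k^2+K_{k+1}^2X_k/X_{k+1}\big).$$

Substitution in (4.3) yields

$$X_{k+1}\le CK_k^2K_{k+1}^2+CK_{k+1}^4X_k/X_{k+1}.$$

As $X_k\ge\varepsilon_1$, this implies $X_{k+1}\le CK_k^2K_{k+1}^2\sqrt{X_k}$. Taking logarithms, summing and using Lemma 4.1(a), we obtain $\sum_{k<n}\log X_k\le Cn$. The inequality between the arithmetic and geometric means gives (4.2). □

Theorems 3.1 and 4.1 together give the following characterization.

**Corollary 4.1.** *Let $N\ge4$, $m\ge2$ and $\eta,\omega\ge0$. The corrected variant converges to the minimizer for every $f\in\mathcal F$, every $x_0$ and all stepsizes satisfying (1.1) if and only if $\eta\omega=0$.*

By Theorem 4.1(e), for $0<\eta<1$ the function in Theorem 3.1 cannot be made $C^2$. The convergence on $C^2$ functions is nevertheless not uniform for given $\mu$ and $L$, by Corollary 3.1. We have not determined whether failure is possible for $N\le3$, or for $C^2$ functions when $\eta\ge1$. The example depends on finely adjusted gradients and does not contradict the good numerical results in [9].
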